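\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MPC}{\mathsf{P}}
\newcommand{\traj}{\boldsymbol{\omega}}
\newcommand{\head}[1]{\vspace{2pt}\noindent\textbf{#1:}}

\begin{document}

\title{A Short Proof for Unified Multi-Rate Control with a Completed Fallback Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Rosolia, Singletary and Ames, which states that their three-layer controller maximizes the probability of satisfying a temporal logic specification. We arrange all planning problems in one list and show that the controller advances along it at every sampling time. This single induction yields feasibility, constraint satisfaction, and a linear bound on the time of each high-level update. We use the original assumptions: feasible tracking, local reachability, and free goal cells. We also make explicit the conditions that the original proof uses tacitly, chiefly that the closed loop is well posed and, for optimality, that the commanded transitions agree with the high-level model. The published algorithm specifies no input when both of its planning problems are infeasible, and we show by example that this can happen under all of these assumptions. We complete it by falling back on older problems. The theorem is proved for the completed algorithm, and hence for the published one whenever that algorithm is defined.
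\end{abstract}

\section{Introduction}

A layered controller divides a task among components that use different models and run at different rates. The top layer chooses which region to visit, the middle layer plans a motion to that region, and the bottom layer tracks the plan. A guarantee obtained for the top layer carries over to the physical system if the other two layers execute each command safely and in finite time.

Rosolia, Singletary and Ames~\cite{RSA} proposed such an architecture for partially observable environments. It combines a policy for a Mixed Observable Markov Decision Process (MOMDP), a Model Predictive Controller (MPC) with a shrinking horizon, and a tracking controller based on a Control Barrier Function (CBF). A new command may make the MPC infeasible, in which case a contingency MPC continues the previous command. Their main result~\cite[Theorem~2]{RSA} states that the closed loop maximizes the probability of satisfying the specification. Here we prove it by an argument that treats the nominal and contingency problems alike.

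\subsection{Related Work}

The closest work is~\cite{RSA} itself, which contains the only proof of the theorem known to us. That proof obtains the tracking bound from~\cite{CBF}. An induction on the horizon then shows that one command is completed~\cite[Theorem~1]{RSA}. A second induction, on the commands, distinguishes three cases according to the feasibility of the new problem and the horizon left in the old one, and appeals to the first induction in each case. Related schemes appear in~\cite{multirate,iterative}.

The ingredients of our argument are classical. The tracking bound is the usual barrier argument~\cite{CBF}. Reusing the tail of a plan whose initial state is a decision variable comes from tube MPC~\cite{Mayne}, and finite-time arrival with a decreasing horizon is standard~\cite{RichardsHow}. Sequences of MPC problems are chained in~\cite{waysets,footstep}. Most importantly, we borrow the idea of ordering controllers so that each one enables the next, and always running the most advanced one that applies. It underlies the triangle tables of Fikes, Hart and Nilsson~\cite{Fikes}, Nilsson's teleo-reactive programs~\cite{Nilsson}, and the sequential composition of Burridge, Rizzi and Koditschek~\cite{Burridge}. Our observation is that the planner of~\cite{RSA} has this form when each pair of a command and a horizon is counted as a separate controller.

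Contract theories~\cite{Mazo,Takayama} and policy refinement~\cite{Haesaert} transfer guarantees between layers in much greater generality. To apply them here, one would still have to show that the planner executes every command, which is the step we simplify. Other architectures that couple discrete decisions with MPC are analyzed in~\cite{Schmid,Kungurtsev}. None of these results is used in our proofs.

\subsection{Contribution}

First, we replace the two inductions and three cases of~\cite{RSA} with one induction, in which no infeasible problem has to be analyzed. Under the three assumptions of~\cite{RSA}, and with the completion described next, it shows that a well-posed closed loop satisfies the constraints at all times. It also shows that the $k$-th high-level update occurs by time $kNT$, where $N$ is the MPC horizon and $T$ the sampling period. Optimality follows when the commanded transitions agree with the MOMDP. The proof is self-contained and uses no optimality property of the two lower layers.

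Second, we identify a case missing from the published statement. If a further command is issued during a contingency, both problems examined by~\cite[Algorithm~2]{RSA} can be infeasible, and that algorithm then has no input to return. The theorem therefore cannot hold for it without qualification. We let the search continue through older commands, which changes nothing as long as the published algorithm is defined. The published algorithm is always defined in the situation covered by the case analysis of~\cite{RSA}, so we recover that result in full.

Third, we show by example that optimality can fail if the commanded transitions disagree with the MOMDP. This agreement is used in~\cite{RSA} without being listed as an assumption.

Sections~\ref{sec:prel}--\ref{sec:arch} recall the setting of~\cite{RSA}. Section~\ref{sec:proof} contains the entire proof, and Section~\ref{sec:examples} gives the two examples.

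\section{Preliminaries}\label{sec:prel}

\head{Notation}
We write $X\oplus Y=\{x+y: x\in X,\ y\in Y\}$ and $X\ominus Y=\{x: x+y\in X \text{ for all } y\in Y\}$. The sampling times are $t_i=iT$ for $i=0,1,\ldots$, and $x^-(t)$ denotes a limit from the left. Numbered items of~\cite{RSA} refer to its arXiv version.

\head{Specifications}
The task is a syntactically co-safe Linear Temporal Logic formula $\psi$, evaluated on the sequence $\traj$ of high-level states~\cite{Belta}. We use only that $\{\traj:\traj\models\psi\}$ is a measurable set of sequences.

\section{Problem Formulation}\label{sec:problem}

\head{System Model}
The state $x=(p,q)$ consists of a position $p$ and remaining coordinates $q$. It obeys $\dot x=f(x)+g(x)u$ with $f$ and $g$ Lipschitz. The constraints are
\begin{equation}\label{eq:constraints}
u(t)\in\U \ \text{ for all } t,\qquad x(t_i)\in\X_p\times\X_q \ \text{ for all } i.
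\end{equation}

\head{Environment Model}
The workspace is partitioned into finitely many cells. At the $k$-th high-level update, the observed state $s_k$ is the cell containing the position. The environment has a hidden state $z_k$ and emits an observation $o_k$. In the MOMDP~\cite{Ong}, which starts from a given initial distribution, an action $a_k$ leads to
\begin{equation}\label{eq:momdp}
\begin{aligned}
s_{k+1}&=f_s(s_k,z_k,a_k),\\
z_{k+1}&\sim T_z(s_k,z_k,a_k,s_{k+1},\cdot),\\
o_{k+1}&\sim O(s_{k+1},z_{k+1},a_k,\cdot),
\end{aligned}
\end{equation}
where the last two lines are conditional laws given the past. In closed loop, the environment has the same initial distribution and follows these two laws at each update.

\head{Synthesis Objectives}
Let $\traj=(s_k,z_k)_{k\ge0}$. A high-level policy $\pi$ chooses $a_k$ from the observed history, and $\mathbb{P}^\pi$ denotes the law of the MOMDP under $\pi$. The controller should satisfy~\eqref{eq:constraints} and fulfil $\psi$ with probability $\max_\pi\mathbb{P}^\pi[\traj\models\psi]$.

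\section{Multi-Rate Architecture}\label{sec:arch}

The input is $u=u_l+u_m$, with $u_l\in\U_l$, $u_m\in\U_m$, and $\U_l\oplus\U_m=\U$. We describe the layers from the bottom up. Assumptions~\ref{ass:track}--\ref{ass:free} are those of~\cite{RSA}.

\subsection{Low-Level Control}

On $[t_i,t_{i+1})$ the input $u_m$ is constant, and a reference state follows $\dot{\bar x}=A_i\bar x+B_iu_m$ for known matrices $A_i$ and $B_i$. The error $e=x-\bar x$ satisfies
\[
\dot e=f_e(u_l):=f(x)+g(x)(u_l+u_m)-A_i\bar x-B_iu_m.
\]
Let $\E=\{e:h(e)\ge0\}$, where $h$ is continuously differentiable and $0\in\E$. Let $\alpha$ be strictly increasing with $\alpha(0)=0$. The input $u_l$ is obtained from a program with constraints
\begin{equation}\label{eq:cbf}
u_l\in\U_l,\qquad \nabla h(e)^\top f_e(u_l)\ge-\alpha(h(e)).
\end{equation}
The program in~\cite{RSA} also has a cost and a Lyapunov constraint with a free slack variable. Neither affects its feasibility.

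\begin{assumption}\label{ass:track}
The constraints~\eqref{eq:cbf} are feasible whenever $e\in\E$ and $u_m\in\U_m$.
\end{assumption}

\subsection{Mid-Level Planning}

Command $j$ asks for a move from a cell $\C^j$ to a cell $\C^{j+1}$. These are $\C^j_{\mathrm{curr}}$ and $\C^j_{\mathrm{goal}}$ in~\cite{RSA}. Define
\begin{align*}
\X^j&=\{x=(p,q): p\in\C^j,\ f(x)=0\},\\
\E_p&=\{(e_p,0):(e_p,e_q)\in\E\text{ for some }e_q\}.
\end{align*}
Let $(\bar A_i,\bar B_i)$ be the exact discretization of the reference model, so that $\bar x^-(t_{i+1})=\bar A_i\bar x(t_i)+\bar B_iu_m$.

At time $t_i$, the MPC problem $\MPC(j,n)$ for command $j$ and horizon $n\in\{1,\ldots,N\}$ seeks states $y_0,\ldots,y_n$ and inputs $v_0,\ldots,v_{n-1}$ such that, for $0\le r<n$,
\begin{subequations}\label{eq:mpc}
\begin{align}
&x(t_i)-y_0\in\E,\label{eq:init}\\
&y_{r+1}=\bar A_{i+r}y_r+\bar B_{i+r}v_r,\quad v_r\in\U_m,\label{eq:dyn}\\
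&y_r\in\big((\C^j\cup\C^{j+1})\times\X_q\big)\ominus\E,\label{eq:tube}\\
&y_n\in\X^{j+1}\ominus\E_p.\label{eq:terminal}
\end{align}
\end{subequations}
We call a feasible point a \emph{plan}. The MPC of~\cite{RSA} returns a plan of least cost, but any plan will do here.

\begin{assumption}\label{ass:reach}
For every issued command $j$, problem $\MPC(j,N)$ is feasible at any time $t_i$ with $x(t_i)\in\X^j\oplus\E$.
\end{assumption}

\subsection{High-Level Decision Making}

As in~\cite{RSA}, we are given a policy $\pi_h$ that maximizes $\mathbb{P}^\pi[\traj\models\psi]$. The $k$-th update records the cell $s_k$, also written $\C^k$, and reads $o_k$. It computes the action $a_k$ prescribed by $\pi_h$ and the most likely environment state $\hat z_k$. It then \emph{issues command $k$}, whose goal $\C^{k+1}$ is the cell $f_s(s_k,\hat z_k,a_k)$.

\begin{assumption}\label{ass:free}
The initial cell and all goal cells lie in $\X_p$.
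\end{assumption}

For the initial cell, this is part of~\cite[Eq.~(11)]{RSA}. That paper also uses the MOMDP as the model of the closed loop, and thereby identifies the commanded successor with the one in~\eqref{eq:momdp}. We state this explicitly. It is needed only for optimality.

\begin{assumption}\label{ass:model}
Almost surely, $f_s(s_k,\hat z_k,a_k)=f_s(s_k,z_k,a_k)$ at every update.
\end{assumption}

\subsection{Control Architecture}\label{sec:algorithm}

Algorithm~\ref{alg:main} connects the layers. Each issued command $j$ has a horizon counter $N_j$, which decreases only when that command is selected. Arrival in the goal cell is tested at every sampling time $t_i>0$, before planning, and may also be tested in between.

\begin{algorithm}[t]
\caption{Multi-Rate Control with Completed Fallback}\label{alg:main}
\If{$t=0$}{set $k=0$, $t^0=0$, $N_0=N$ and issue command $0$\;}
\If{$t>0$ is a test time and $p(t)\in\C^{k+1}$}{set $k=k+1$, $t^k=t$, $N_k=N$ and issue command $k$\;}
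\If{$t$ is a sampling time}{
select the feasible $\MPC(j,N_j)$ with the largest $j\le k$\label{line:select}\;
compute a plan and set $\bar x(t)=y_0$, $u_m=v_0$\;
set $N_j=\max(1,N_j-1)$\;}
compute $u_l$ satisfying~\eqref{eq:cbf} and apply $u=u_l+u_m$\;
\end{algorithm}

\emph{Algorithm~2 of~\cite{RSA} is Algorithm~\ref{alg:main} with line~\ref{line:select} restricted to $j\in\{k,k-1\}$.} We call it the published algorithm. The two make the same choices unless both of these problems are infeasible, in which case the published algorithm is undefined.

Throughout, as is implicit in~\cite{RSA}, the closed loop is taken to be \emph{well posed}. This means two things. On a sampling interval that starts with $e\in\E$ and $u_m\in\U_m$, the differential equations have an absolutely continuous solution along which~\eqref{eq:cbf} holds almost everywhere. Also, only finitely many updates occur in bounded time.

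\begin{remark}
Where the displayed formulas of~\cite{RSA} differ from its proofs, we follow the proofs. This fixes the index range in~\eqref{eq:tube} and the sign in~\eqref{eq:init}, which is immaterial for the symmetric sets $\E$ used there. It also gives $u_m=v_0$, as in~\cite[Eq.~(18)]{RSA}; the algorithm listing adds a feedback term whose gain is never defined. The condition $0\in\E$ is used tacitly in Case~2 of the proof of~\cite[Theorem~2]{RSA}.
\end{remark}

\section{Safety and Performance Guarantees}\label{sec:proof}

Arrange the MPC problems in the list
\begin{equation}\label{eq:list}
\MPC(0,N),\ldots,\MPC(0,1),\ \MPC(1,N),\ldots,\MPC(1,1),\ \ldots
\end{equation}
We show that executing any entry for one period makes the next entry feasible. Since the algorithm prefers later entries, it then advances at every sampling time.

\begin{proposition}\label{prop:track}
Let Assumption~\ref{ass:track} hold. If $e(t_i)\in\E$ and $u_m\in\U_m$, then $u(t)\in\U$ on $[t_i,t_{i+1})$ and $e^-(t_{i+1})\in\E$.
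\end{proposition}

\begin{proof}
By~\eqref{eq:cbf}, the absolutely continuous function $h(e(t))$ is increasing on every interval on which it is negative. It starts nonnegative, so it never becomes negative. Hence $e(t)$ and its limit at $t_{i+1}$ lie in the closed set $\E$. By Assumption~\ref{ass:track}, $u_l(t)\in\U_l$ is defined throughout, and $u(t)\in\U_l\oplus\U_m=\U$.
\end{proof}

\begin{proposition}\label{prop:step}
Let Assumptions~\ref{ass:track}--\ref{ass:free} hold, and suppose that $\MPC(j,n)$ is selected at $t_i$. Then~\eqref{eq:constraints} holds on $[t_i,t_{i+1})$. At $t_{i+1}$, the next entry of~\eqref{eq:list} belongs to an issued command and is feasible.
\end{proposition}

\begin{proof}
Constraints~\eqref{eq:init} and~\eqref{eq:tube} and Assumption~\ref{ass:free} give $x(t_i)\in\X_p\times\X_q$. Proposition~\ref{prop:track} gives the input constraint and, because $\bar x^-(t_{i+1})=y_1$, it also gives
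\[
x(t_{i+1})=y_1+e\quad\text{for some } e=(e_p,e_q)\in\E.
\]
If $n>1$, deleting $y_0$ and $v_0$ therefore leaves a plan for $\MPC(j,n-1)$ at $t_{i+1}$.

If $n=1$, then~\eqref{eq:terminal} and $0\in\E$ put both $y_1+(e_p,0)$ and $y_1$ in $\X^{j+1}$. The first point has the same position as $x(t_{i+1})$. Thus $p(t_{i+1})\in\C^{j+1}$, and the test at $t_{i+1}$ issues command $j+1$ unless it was issued earlier. The second point shows that $x(t_{i+1})\in\X^{j+1}\oplus\E$, so $\MPC(j+1,N)$ is feasible by Assumption~\ref{ass:reach}.
\end{proof}

\begin{theorem}\label{th:safe}
Let Assumptions~\ref{ass:track}--\ref{ass:free} hold for the well-posed closed loop with Algorithm~\ref{alg:main}. Suppose that at $t_i$ the newest command $k$ has counter $N_k=N$ and $\MPC(k,N)$ is feasible. Then, from $t_i$ on, line~\ref{line:select} always finds a feasible problem and~\eqref{eq:constraints} holds. Moreover, update $k+r$ occurs at a time $t^{k+r}\le t_i+rNT$ for every $r\ge1$.
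\end{theorem}

\begin{proof}
We show by induction that a problem is selected at each sampling time from $t_i$ on, and that the selected problems move strictly forward in~\eqref{eq:list}. The first one is $\MPC(k,N)$.

Suppose that the claim holds up to a time at which $\MPC(j,n)$ is selected. By Proposition~\ref{prop:step}, the next entry of~\eqref{eq:list} is feasible one period later. It is also a candidate in line~\ref{line:select}, because its horizon equals the counter of its command. Indeed, if $n>1$, then $N_j$ has just been set to $n-1$. If $n=1$, then $N_{j+1}=N$, since by the induction hypothesis no command above $j$ has been selected. Line~\ref{line:select} therefore selects this entry or one with a newer command, which proves the claim.

Proposition~\ref{prop:step} now gives~\eqref{eq:constraints} on every interval. The entry $rN$ places after $\MPC(k,N)$ is $\MPC(k+r,N)$. Hence the command selected at $t_i+rNT$ is at least $k+r$, and command $k+r$ has been issued by then.
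\end{proof}

The case $r=1$ is the arrival guarantee of~\cite[Theorem~1]{RSA}, whose proof tests arrival at the sampling times. Until that arrival only command $k$ is selected, so this case applies to the published algorithm as well. The main theorem follows.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:track}--\ref{ass:model} hold for the well-posed closed loop with Algorithm~\ref{alg:main}, and let $x(0)\in\X^0\oplus\E$. Then the closed loop satisfies~\eqref{eq:constraints}, update $k$ occurs by time $kNT$, and
\[
\mathbb{P}[\traj\models\psi]=\max_\pi\mathbb{P}^\pi[\traj\models\psi].
\]
\end{theorem}

\begin{proof}
By Assumption~\ref{ass:reach}, Theorem~\ref{th:safe} applies with $i=k=0$. It gives the first two claims for every realization of the environment. In particular, every update takes place. Update $k+1$ records the commanded cell, which is $f_s(s_k,z_k,a_k)$ by Assumption~\ref{ass:model}. Thus the closed-loop sequence $(s_k,z_k,o_k,a_k)_{k\ge0}$ is generated by~\eqref{eq:momdp} under $\pi_h$. Its law is $\mathbb{P}^{\pi_h}$, and $\pi_h$ attains the maximum.
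\end{proof}

This completes the proof. We now record what it says about the published algorithm.

\begin{corollary}\label{cor:published}
Under the same hypotheses, the conclusions of Theorem~\ref{th:main} hold almost surely for the published algorithm, provided that it is almost surely defined at all sampling times. Each of the following conditions ensures this.
\begin{enumerate}
\item[(a)] No update occurs while the last selected command is older than the newest command.
\item[(b)] Arrival is tested only at sampling times, and any three consecutive cells $\C^j,\C^{j+1},\C^{j+2}$ are distinct.
\end{enumerate}
\end{corollary}

\begin{proof}
The two algorithms agree as long as the published one is defined, which gives the first claim. Let $j$ be the last selected command. By the proof of Theorem~\ref{th:safe}, $j$ never decreases. Under~(a) we always have $k\le j+1$, so Algorithm~\ref{alg:main} selects $k$ or $k-1$.

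Under~(b), the proof of Proposition~\ref{prop:step} places the position at the next test in $\C^j\cup\C^{j+1}$, which is disjoint from $\C^{j+2}$. Hence no update occurs while $k=j+1$, and~(a) follows by induction.
\end{proof}

Condition~(a) is what the three cases of~\cite{RSA} take for granted, since they keep both commands fixed throughout a contingency.

\begin{remark}
The completed search need not be long. If $j$ is the last selected command, line~\ref{line:select} may be restricted to the issued commands among $k$, $k-1$, $j+1$ and $j$. The next entry of~\eqref{eq:list} remains a candidate, so the proofs are unchanged.
\end{remark}

\begin{remark}
Apart from the initial time, Assumption~\ref{ass:reach} was used only on the smaller set $(\X^j\ominus\E_p)\oplus\E$. This is useful when $\C^j$ has equilibria near its boundary, since $\X^j\oplus\E$ may then contain positions outside $\C^j\cup\C^{j+1}$, where~\eqref{eq:mpc} is infeasible.
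\end{remark}

\section{Examples}\label{sec:examples}

The examples show why we completed the algorithm and why we stated Assumption~\ref{ass:model}. In both, the plant is linear, the reference model equals the plant, $T=1$, $\U_l=\{0\}$, and $h(e)=-\|e\|_2^2$. Thus $\E=\{0\}$, the error stays zero, and Assumption~\ref{ass:track} holds.

\subsection{An Update During a Contingency}

Let $N=4$, $\U=\U_m=[-3,3]$, $\X_q=\mathbb{R}^3$, and
\[
\dot p=q_1+2q_2+2q_3,\quad \dot q_1=q_2,\quad \dot q_2=q_3,\quad \dot q_3=24u.
\]
The equilibria are the states with $q=0$. Partition $\X_p=[-24,20]$ into $\C_a=[-24,0)$ and $\C_b=[0,20]$. There is one environment state and one action, which always leads to $\C_b$. Starting from $p=-24$ and $q=0$, we have $\C^0=\C_a$ and $\C^j=\C_b$ for $j\ge1$. Assumptions~\ref{ass:free} and~\ref{ass:model} hold.

The unit step response of $p$ is $t^4+8t^3+24t^2$. Hence a unit input held for one period adds $33$, $143$, $337$ and $639$ to the next four sampled positions. Four inputs take $q$ from $0$ back to $0$ exactly when
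\[
\textstyle\sum_r v_r=\sum_r rv_r=\sum_r r^2v_r=0,
\]
that is, when $v=\delta(1,-3,3,-1)$. The input bound is $|\delta|\le1$, and the sampled positions are $p_0+\delta(0,33,44,7,24)$. From an equilibrium in $\C_a$, the choice $\delta=-p_0/24$ gives the admissible positions $\delta(-24,9,20,-17,0)$. From an equilibrium in $\C_b$, take $\delta=0$. So Assumption~\ref{ass:reach} holds.

At $t_0$, the terminal constraint forces $\delta=1$, and so $p(t_1)=9$. Let $w_1,w_2\in[-3,3]$ be the inputs at $t_1$ and $t_2$. Then
\[
p(t_2)=20+33(w_1+3),
\]
so every plan computed at $t_1$ must have $w_1=-3$. With this input,
\[
p(t_3)=-17+33(w_2-3)<0.
\]
Consequently $\MPC(j,4)$ is infeasible at both $t_1$ and $t_2$ for all $j\ge1$, because it requires $p(t_3)\in\C_b$.

The tests at $t_1$ and $t_2$ both find the position in $\C_b$. By $t_2$ at the latest we therefore have $k\ge2$, and both problems examined by the published algorithm are infeasible. This happens for every MPC cost and every test schedule allowed in Section~\ref{sec:algorithm}. Algorithm~\ref{alg:main} instead finishes command $0$ and comes to rest in $\C_b$ at $t_4$. It passes through $\C_a$ at $t_3$, which is not recorded in $\traj$: as in~\cite{RSA}, the specification concerns the states at the high-level updates.

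\subsection{A Wrong Environment Estimate}

Let $\dot p=u$, $\U=\U_m=[-1,1]$, and $N=1$. The cells $[-1,0)$, $[0,1)$ and $[1,2)$ are all free. The system starts in the middle cell, and the outer cells are absorbing in the MOMDP. Assumptions~\ref{ass:track}--\ref{ass:free} hold.

The hidden state is constant and equals $1$, $2$ or $3$ with probabilities $0.4$, $0.3$ and $0.3$. The observations carry no information. Action $a$ leads to the right cell if $z=1$ and to the left cell otherwise, while action $a'$ always leads to the left cell. The specification requires the next cell to be the right one if $z=1$ and the left one otherwise.

In the MOMDP, $a$ succeeds with probability $1$ and $a'$ with probability $0.6$, so $\pi_h$ chooses $a$. Since $\hat z_0=1$, the controller commands the right cell and succeeds with probability $0.4$. Executing $a'$ would have achieved $0.6$. Thus Assumption~\ref{ass:model} cannot be dropped for either algorithm.

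\section{Conclusions}

The nominal and contingency problems of~\cite{RSA} are entries of one list, in which executing an entry makes the next one feasible. For a well-posed closed loop under the original three assumptions, a planner that selects the newest feasible command must therefore keep advancing, and this gives safety and finite-time execution together. When the commanded transitions agree with the MOMDP, the closed loop inherits the optimal satisfaction probability. The published algorithm has the same guarantees whenever it is defined, and continuing its search through older commands removes that proviso.

\begin{thebibliography}{99}

\bibitem{RSA}
U.~Rosolia, A.~Singletary, and A.~D. Ames, ``Unified multirate control: From low-level actuation to high-level planning,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~12, pp.~6627--6640, 2022, arXiv:2012.06558.

\bibitem{CBF}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

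\bibitem{multirate}
U.~Rosolia and A.~D. Ames, ``Multi-rate control design leveraging control barrier functions and model predictive control policies,'' arXiv:2004.01761, 2020.

\bibitem{iterative}
U.~Rosolia and A.~D. Ames, ``Iterative model predictive control for piecewise systems,'' arXiv:2104.08267, 2021.

\bibitem{Mayne}
D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41, no.~2, pp.~219--224, 2005.

\bibitem{RichardsHow}
A.~Richards and J.~P. How, ``Robust variable horizon model predictive control for vehicle maneuvering,'' \emph{Int. J. Robust Nonlinear Control}, vol.~16, no.~7, pp.~333--351, 2006.

\bibitem{waysets}
R.~C. Shekhar, M.~Kearney, and I.~Shames, ``Robust model predictive control of unmanned aerial vehicles using waysets,'' \emph{J. Guid. Control Dyn.}, vol.~38, no.~10, 2015.

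\bibitem{footstep}
A.~Kyriakopoulos, S.~S. Kumbhar, K.~S. Narkhede, A.~M. Kulkarni, and I.~Poulakakis, ``Capturability-aware footstep planning in cluttered environments: A recursively feasible sequential MPC on axis-aligned safe corridors,'' arXiv:2611.10169, 2026.

\bibitem{Fikes}
R.~E. Fikes, P.~E. Hart, and N.~J. Nilsson, ``Learning and executing generalized robot plans,'' \emph{Artif. Intell.}, vol.~3, pp.~251--288, 1972.

\bibitem{Nilsson}
N.~J. Nilsson, ``Teleo-reactive programs for agent control,'' \emph{J. Artif. Intell. Res.}, vol.~1, pp.~139--158, 1994.

\bibitem{Burridge}
R.~R. Burridge, A.~A. Rizzi, and D.~E. Koditschek, ``Sequential composition of dynamically dexterous robot behaviors,'' \emph{Int. J. Robot. Res.}, vol.~18, no.~6, pp.~534--555, 1999.

\bibitem{Mazo}
M.~Mazo Jr., W.~Compton, M.~H. Cohen, and A.~D. Ames, ``A contract theory for layered control architectures,'' arXiv:2409.14902, 2024.

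\bibitem{Takayama}
Y.~Takayama, A.~Iovine, B.~Besselink, G.~Sandou, and A.~Saoud, ``Safety by invariance, liveness through refinement: Heterogeneous contract framework for co-design of layered control,'' arXiv:2605.04222, 2026.

\bibitem{Haesaert}
S.~Haesaert, S.~Soudjani, and A.~Abate, ``Temporal logic control of general Markov decision processes by approximate policy refinement,'' arXiv:1712.07622, 2017.

\bibitem{Schmid}
N.~Schmid, J.~Choi, O.~So, and C.~Fan, ``Maximizing reach-avoid probabilities for linear stochastic systems via control architectures,'' arXiv:2601.16290, 2026.

\bibitem{Kungurtsev}
V.~Kungurtsev, ``Guarantees for receding-horizon logical planning integrated with model predictive control,'' arXiv:2612.48647.

\bibitem{Belta}
C.~Belta, B.~Yordanov, and E.~A. Gol, \emph{Formal Methods for Discrete-Time Dynamical Systems}. Springer, 2017.

\bibitem{Ong}
S.~C.~W. Ong, S.~W. Png, D.~Hsu, and W.~S. Lee, ``Planning under uncertainty for robotic tasks with mixed observability,'' \emph{Int. J. Robot. Res.}, vol.~29, no.~8, pp.~1053--1068, 2010.

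\end{thebibliography}

\end{document}
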